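# On the semidefinite reformulations of symmetric cone programs that preserve the CAKKT condition

Claude

*Autonomous unpublished manuscript*

## Abstract

The Complementarity-AKKT (CAKKT) optimality condition measures complementarity by the Jordan product. Modelling a symmetric cone by a semidefinite constraint replaces its Jordan product by that of symmetric matrices. We determine when this leaves the CAKKT points of every smooth problem unchanged, for linear models that are strictly feasible and have bounded auxiliary variables. No such model removes a CAKKT point, and a model never adds one exactly when a certain norm inequality holds. Without auxiliary variables, this happens if and only if the model is congruent to a Jordan homomorphism. Thus, for the second-order cone in $\mathbb R^{d+1}$ with $d\ge2$, the arrow matrix creates spurious CAKKT points, and so does every model without auxiliary variables of order less than $2^{\lfloor d/2\rfloor}$. For the exceptional cone no order suffices. In contrast, one auxiliary variable repairs the arrow matrix, more of them reduce the order to $2\lceil\sqrt d\,\rceil$, and every symmetric cone has a CAKKT-preserving model whose order is its dimension. We also give a weaker condition on the model under which an interior point method and, assuming a Łojasiewicz inequality, an Augmented Lagrangian method keep their CAKKT guarantee for the original problem.

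**Keywords** Nonlinear semidefinite programming · Symmetric cones · Sequential optimality conditions · Extended formulations · Jordan homomorphisms

**Mathematics Subject Classification** 90C22 · 90C30 · 90C46 · 17C20

## 1 Introduction

Second-order cone programming is usually regarded as a special case of semidefinite programming, since a vector lies in the second-order cone exactly when its arrow matrix is positive semidefinite. Every symmetric cone has semidefinite descriptions, with or without auxiliary variables, and the usual ones do not alter the minimizers or the KKT points of a problem.

Without a constraint qualification, however, global convergence results are stated in terms of sequential optimality conditions, whose multipliers may be unbounded. The Complementarity-AKKT (CAKKT) condition was introduced for nonlinear programming in [1] and was extended to symmetric cones in [2] by means of the Jordan product. For nonlinear semidefinite programming (NSDP), Andreani, Fukuda, Haeser, Santos and Secchin [3] showed that it is stronger than the conditions of [4]. They also proved that it holds at the feasible limit points of an interior point method and, under a Łojasiewicz inequality, of an Augmented Lagrangian method. The second-order cone case has been developed separately [2, 5].

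A second-order cone program therefore has its own CAKKT condition, and another one for each way of writing it as an NSDP. We ask whether these conditions agree. They do not, even for the arrow matrix and the problem of minimizing $s$ subject to $\|(t,0)\|\le st$.

Our purpose is to find the models for which they always agree, which we call *faithful*. Throughout, models are linear and strictly feasible, with bounded auxiliary variables. We prove that the original CAKKT condition is at least as strong as that of any model, and we characterize faithfulness by an inequality. A model without auxiliary variables is faithful only if it reproduces the Jordan product itself, up to congruence. This takes exponential size for second-order cones and is impossible for the exceptional cone. Auxiliary variables remove both obstructions.

Not every spurious point can be reached by the algorithms of [3]. A weaker property of the model is enough to protect them, assuming the Łojasiewicz inequality in the Augmented Lagrangian case. The arrow matrix has this property, while the tower of variables of Ben-Tal and Nemirovski [6] does not.

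The closest earlier works compare a second-order cone program with its arrow reformulation in terms of exact solutions, multipliers, nondegeneracy, KKT systems and optimal partitions [7–11]. Exact stationary points have also been compared under squared slack variables [12] and smooth parametrizations [13]. To our knowledge, the dependence of CAKKT on the semidefinite model has not been studied. Our models are proper lifts in the sense of [14]. The algebraic facts that we use are known: positive unital maps that preserve invertibility were related to Jordan homomorphisms in [15], and determinantal representations of powers of quadratics were related to Clifford algebras by Netzer and Thom [16]. What is new here is that an optimality condition forces this structure.

Section 2 compares the two complementarity measures for an arbitrary model. Section 3 classifies the faithful models without auxiliary variables and constructs small ones with them. Section 4 treats the two algorithms, and Section 5 contains some closing comments.

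## 2 Complementarity measures in semidefinite models

Let $(\mathcal E,\circ)$ be a Euclidean Jordan algebra with unit $e$, rank $r$ and cone of squares $\mathcal K$. We consider

$$
\underset{x\in\mathbb R^n}{\text{Minimize}}\ \ f(x),\qquad\text{subject to}\ \ g(x)\in\mathcal K,\tag{NSCP}
$$

where $f$ and $g$ are continuously differentiable. A feasible point $x^*$ is a *CAKKT point* if there are $x^k\to x^*$ and $\mu^k\in\mathcal K$ such that

$$
\nabla f(x^k)-Dg(x^k)^*\mu^k\to0,\qquad g(x^k)\circ\mu^k\to0.
$$

We call such a sequence a *certificate*. Every local minimizer has one [3, Theorem 2].

On the space $\mathbb S^m$ of symmetric matrices we use the product $X\circ M=(XM+MX)/2$, and all matrix norms are Frobenius norms. For the second-order cone $K_{d+1}=\{(y_0,\bar y)\in\mathbb R\times\mathbb R^d:y_0\ge\|\bar y\|\}$, the product is $y\circ\mu=(\langle y,\mu\rangle,\,y_0\bar\mu+\mu_0\bar y)$.

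We recall some facts from [17, Chapters III and IV]. Put $L(a)y=a\circ y$ and $P(a)=2L(a)^2-L(a^2)$. Then $L(a)$ is self-adjoint and $P(a)\mathcal K\subseteq\mathcal K$. A Jordan frame $c_1,\dots,c_r$ determines the orthogonal Peirce decomposition $\mathcal E=\bigoplus_{i\le j}\mathcal E_{ij}$, with $\mathcal E_{ii}=\mathbb Rc_i$. If $a=\sum a_ic_i$, then $L(a)$ and $P(a)$ act on $\mathcal E_{ij}$ as multiplication by $(a_i+a_j)/2$ and $a_ia_j$, respectively. Each space $\mathcal E_{\ge i}:=\bigoplus_{i\le j\le l}\mathcal E_{jl}$ is a subalgebra. The positive and negative parts $z^\pm\in\mathcal K$ of $z$ are polynomials in $z$ without constant term, so they lie in every subalgebra containing $z$.

We also use two classical results on analytic curves.

- *Curve selection* [18, Proposition 8.1.13]. If $a$ is in the closure of a semialgebraic set $S$, there is an analytic curve $\gamma$ on $(-1,1)$ with $\gamma(0)=a$ and $\gamma((0,1))\subseteq S$.
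- *Rellich's theorem* [19, Section II.6]. A symmetric matrix depending analytically on one real parameter has analytic eigenvalues and an analytic orthonormal basis of eigenvectors.

**Definition 1** A *model* of $\mathcal K$ of order $m$ is a linear map $X(y,u)=\mathcal Ay+\mathcal Bu$ from $\mathcal E\times\mathbb R^q$ to $\mathbb S^m$ such that:

- (M1) $y\in\mathcal K$ if and only if $X(y,u)\succeq0$ for some $u$;
- (M2) $X(\hat y,\hat u)\succeq I$ for some $(\hat y,\hat u)$;
- (M3) $\mathcal Bu\succeq0$ only for $u=0$.

If $q=0$, we call $\mathcal A$ a *direct model*.

Condition (M2) is strict feasibility, and (M3) says that the set of feasible $u$ is bounded for each $y$. Neither condition restricts $g$. A model turns (NSCP) into

$$
\underset{x,\,u}{\text{Minimize}}\ \ f(x),\qquad\text{subject to}\ \ X(g(x),u)\succeq0.\tag{NSDP}
$$

Stationarity in $u$ leads to the multiplier cone $\mathcal M:=\{M\succeq0:\mathcal B^*M=0\}$. Below, $C$ denotes positive constants that may change from line to line.

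**Lemma 1** *The following hold for every model.*

(a) $\|X\circ M\|\le\|XM\|\le\sqrt2\,\|X\circ M\|$ *for all $X\in\mathbb S^m$ and $M\succeq0$.*

(b) $\mathcal A^*\mathcal M=\mathcal K$, *and $\|M\|\le C\|\mathcal A^*M\|$ for $M\in\mathcal M$.*

(c) $\|u\|\le C\|y\|$ *whenever $X(y,u)\succeq0$.*

(d) $\operatorname{dist}(M,\mathcal M)\le C\|\mathcal B^*M\|$ *for $M\succeq0$.*

*Proof* (a) In an eigenbasis of $M$, with eigenvalues $\lambda_i\ge0$, we have $\|X\circ M\|^2=\sum X_{ij}^2(\lambda_i+\lambda_j)^2/4$ and $\|XM\|^2=\sum X_{ij}^2(\lambda_i^2+\lambda_j^2)/2$. Compare these sums term by term.

(b) For $M\in\mathcal M$,

$$
\langle X(y,u),M\rangle=\langle y,\mathcal A^*M\rangle.\tag{1}
$$

Hence $\mathcal A^*M\in\mathcal K$ by self-duality, and $\|M\|\le\operatorname{Tr}M\le\langle\hat y,\mathcal A^*M\rangle$. For $\mu\in\mathcal K$, the problem $\min\{\langle\mu,y\rangle:X(y,u)\succeq0\}$ is strictly feasible and has value zero. Its dual therefore has a solution, which is an $M\in\mathcal M$ with $\mathcal A^*M=\mu$.

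(c) By (M3) and separation, there is $\hat M\in\mathcal M$ with $\hat M\succeq I$. If $X(y,u)\succeq0$, then $\|X(y,u)\|\le\langle y,\mathcal A^*\hat M\rangle$. Since $\mathcal B$ is injective, the claim follows.

(d) Let $N$ be the orthogonal projection of $M$ onto the range of $\mathcal B$. Then $\|N\|\le C\|\mathcal B^*M\|$ and $M-N+\|N\|\hat M\in\mathcal M$. □

By (a) and (d), a feasible pair $(x^*,u^*)$ is a CAKKT point of (NSDP) if and only if there are $(x^k,u^k)\to(x^*,u^*)$ and $M^k\in\mathcal M$ such that

$$
\nabla f(x^k)-Dg(x^k)^*\mathcal A^*M^k\to0,\qquad X(g(x^k),u^k)\,M^k\to0.\tag{2}
$$

Indeed, any certificate can be put in this form by changing its multipliers by $o(1)$ and keeping its primal sequence.

It follows from (b) and (1) that both problems have the same KKT points $x^*$. For CAKKT points one inclusion always holds, so no model improves on the Jordan product of $\mathcal E$.

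**Theorem 1** *For every model and every CAKKT point $x^*$ of (NSCP), there is $u^*$ such that $(x^*,u^*)$ is a CAKKT point of (NSDP).*

*Proof* Take a certificate, omit the index $k$, and write $y=g(x^k)$ and $\mu=\sum\mu_ic_i$, where $\mu_1\ge\dots\ge\mu_r\ge\mu_{r+1}:=0$. Along a subsequence, each $\mu_i$ converges in $[0,\infty]$. Let $\ell\le r+1$ be the first index for which the limit is zero. With $y_{ij}$ denoting the Peirce components of $y$ in the frame of $\mu$, put

$$
z_i=\sum_{j\ge i}y_{ij}\quad(i<\ell),\qquad z_\ell=y-\sum_{i<\ell}z_i.
$$

Then $z_i\in\mathcal E_{\ge i}$ for all $i\le\ell$, where $\mathcal E_{\ge r+1}=\{0\}$. The sum $y\circ\mu=\sum_{i\le j}\frac{\mu_i+\mu_j}2y_{ij}$ is orthogonal, so $\mu_i\|z_i\|\le2\|y\circ\mu\|$ for $i<\ell$. Consequently,

$$
z_i\to0\ \ (i<\ell),\qquad z_\ell\to g(x^*),\qquad \mu_i\|z_i\|\to0\ \ (i\le\ell).\tag{3}
$$

We lift each piece separately. Choose $u_i^\pm$ with $X_i^\pm:=X(z_i^\pm,u_i^\pm)\succeq0$, and choose $M_j\in\mathcal M$ with $\mathcal A^*M_j=c_j$. By Lemma 1, $\|u_i^\pm\|+\|X_i^\pm\|\le C\|z_i^\pm\|$ and $\|M_j\|\le C$. Set

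$$
u=\sum_{i\le\ell}(u_i^+-u_i^-),\qquad M=\sum_{j\le r}\mu_jM_j\in\mathcal M.
$$

Since $g(x^*)\in\mathcal K$, all the $z_i^\pm$ tend to zero, except that $z_\ell^+\to g(x^*)$. Along a further subsequence, $u_\ell^+$ and $u$ thus have a common limit $u^*$, and $X(g(x^*),u^*)\succeq0$.

As $\mathcal A^*M=\mu$, the first condition in (2) holds. For $j<i$ we have $\langle X_i^\pm,M_j\rangle=\langle z_i^\pm,c_j\rangle=0$. Both matrices are positive semidefinite, so $X_i^\pm M_j=0$. Hence, by (3),

$$
\|X(y,u)M\|=\Big\|\sum_{i\le\ell}\sum_{j\ge i}\mu_j(X_i^+-X_i^-)M_j\Big\|\le C\sum_{i\le\ell}\mu_i\|z_i\|\to0.\qquad\square
$$

**Definition 2** A CAKKT point $(x^*,u^*)$ of (NSDP) is *spurious* if $x^*$ is not a CAKKT point of (NSCP). A model is *faithful* if it has no spurious points for any $n$, $f$ and $g$. It is *interior-faithful* if, for any $n$, $f$ and $g$, no spurious point has a certificate with $X(g(x^k),u^k)\succ0$ for all $k$.

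These properties concern points, so they allow the two problems to use unrelated certificates. They are nevertheless equivalent to a linear bound between the two complementarity measures.

**Theorem 2** *A model is faithful if and only if there is $C$ such that*

$$
\|y\circ\mathcal A^*M\|\le C\,\|X(y,u)M\|\tag{4}
$$

*for all $(y,u)$ and all $M\in\mathcal M$. It is interior-faithful if and only if, for some $C$, (4) holds whenever $X(y,u)\succeq0$ and $M\in\mathcal M$. If either property fails, it fails for a problem with $n=2$, $f$ linear and $g$ polynomial.*

*Proof* In both cases, sufficiency follows by taking $\mu^k=\mathcal A^*M^k$ in (2).

Suppose that no constant works. Consider the semialgebraic set of all $(y,u,M,\varepsilon)$ with

$$
\|(y,u)\|=\|M\|=1,\quad M\in\mathcal M,\quad\varepsilon>0,\quad\|X(y,u)M\|<\varepsilon\|y\circ\mathcal A^*M\|.
$$

In the interior case, require also $X(y,u)\succeq0$. By homogeneity and compactness, the closure of this set contains a point with $\varepsilon=0$. Apply curve selection and replace the parameter $t$ by $t^2$. With $X(t):=X(y(t),u(t))$, we obtain analytic curves such that, as $t\downarrow0$,

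$$
y(t)\circ\mathcal A^*M(t)=t^\alpha w+O(t^{\alpha+1}),\qquad X(t)M(t)=O(t^{\alpha+2}),\tag{5}
$$

for some integer $\alpha\ge0$ and some $w\ne0$.

Replace $(y(t),u(t))$ by its Taylor polynomial of degree $\alpha+2$ plus $t^{\alpha+2}(\hat y,\hat u)$. This preserves (5). In the interior case it also gives $X(t)\succ0$ for small $t>0$.

We claim that

$$
\langle X'(t),M(t)\rangle=O(t^{\alpha+1}).\tag{6}
$$

Write $M(t)=\sum\lambda_iv_iv_i^T$ by Rellich's theorem. Then $\lambda_iXv_i=XMv_i=O(t^{\alpha+2})$, and analyticity gives $|\lambda_i'|\le C|\lambda_i|/t$ for small $t>0$. Thus

$$
\langle X,M'\rangle=\sum_i\big(\lambda_i'\,v_i^TXv_i+2\lambda_i\,(v_i')^TXv_i\big)=O(t^{\alpha+1}).
$$

The function $\langle X,M\rangle$ is analytic and $O(t^{\alpha+2})$, so its derivative is also $O(t^{\alpha+1})$. Subtraction gives (6).

Now define

$$
f(s,t)=s,\qquad g(s,t)=t\,P(e+sw)\,y(t).
$$

The origin is feasible. The Peirce decomposition in a frame of $w$ shows that, for small $s$,

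$$
\partial_sg=2a(s)\circ g,\qquad a(s):=w\circ(e+sw)^{-1}.
$$

A certificate for (NSCP) at the origin would satisfy $\langle\partial_sg,\mu^k\rangle\to1$. However, $\langle\partial_sg,\mu^k\rangle=2\langle a(s^k),g\circ\mu^k\rangle\to0$. So the origin is not a CAKKT point of (NSCP).

For (NSDP), take $x=(0,t)$, the auxiliary variable $tu(t)$, and the multiplier $M_t=M(t)/(2\|w\|^2t^{\alpha+1})$. The constraint matrix is then $tX(t)$. By (1), (5) and (6),

$$
tX(t)M_t=O(t^2),\qquad
\langle\partial_tg,\mathcal A^*M_t\rangle=\langle X(t)+tX'(t),M_t\rangle=O(t),
$$

and

$$
\langle\partial_sg,\mathcal A^*M_t\rangle=\frac{\langle w,\,y(t)\circ\mathcal A^*M(t)\rangle}{\|w\|^2t^\alpha}\to1.
$$

Hence (2) holds as $t\downarrow0$, and the origin is spurious. In the interior case, $tX(t)\succ0$ along this certificate. □

## 3 Faithful models with and without auxiliary variables

### 3.1 Direct models

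A direct model $\mathcal A$ is injective, because $\mathcal K$ is pointed. By (M2), $\mathcal A(y)\succ0$ for every $y$ in the interior of $\mathcal K$. We may therefore define the normalized model

$$
\tilde{\mathcal A}(y)=R\,\mathcal A(y)R,\qquad R=\mathcal A(e)^{-1/2}.
$$

Recall that $z\in\mathcal E$ is invertible when none of its eigenvalues is zero.

**Theorem 3** *For a direct model $\mathcal A$, the following are equivalent:*

(i) *$\mathcal A$ is faithful;*

(ii) *for each $z\in\mathcal E$, the origin is not a spurious point for $f(s,t)=s$ and $g(s,t)=t(z+se)$;*

(iii) *$\mathcal A(z)$ is nonsingular whenever $z$ is invertible;*

(iv) *$\tilde{\mathcal A}(y\circ z)=\tilde{\mathcal A}(y)\circ\tilde{\mathcal A}(z)$ for all $y,z\in\mathcal E$.*

*Proof* With $\tilde M=R^{-1}MR^{-1}$ we have $\tilde{\mathcal A}^*\tilde M=\mathcal A^*M$ and $\tilde{\mathcal A}(y)\tilde M=R\,\mathcal A(y)MR^{-1}$. By (2), normalization does not change the CAKKT points. We thus assume $\mathcal A(e)=I$. Clearly (i) implies (ii).

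(ii) ⇒ (iii). Suppose that $z$ is invertible and $\mathcal A(z)v=0$ with $\|v\|=1$. At the points $(0,t)$ with $t>0$, the multiplier $M=vv^T/t$ satisfies

$$
\mathcal A(g)M=0,\qquad\langle\mathcal A(\partial_sg),M\rangle=1,\qquad\langle\mathcal A(\partial_tg),M\rangle=0.
$$

So the origin is a CAKKT point of (NSDP). On the other hand, $\partial_sg=(z+se)^{-1}\circ g$ near the origin. Hence $g\circ\mu^k\to0$ forces $\langle\partial_sg,\mu^k\rangle\to0$, and the origin is spurious.

(iii) ⇒ (iv). If $c$ is an idempotent, then $c-\lambda e$ is invertible for $\lambda\notin\{0,1\}$. The eigenvalues of $\mathcal A(c)$ therefore lie in $\{0,1\}$, so $\mathcal A(c)$ is an orthogonal projection. The images of a Jordan frame are projections with sum $I$, and so their ranges are mutually orthogonal. The spectral decomposition gives $\mathcal A(y^2)=\mathcal A(y)^2$, and (iv) follows by polarization.

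(iv) ⇒ (i). For every $w\in\mathcal E$,

$$
\langle w,y\circ\mathcal A^*M\rangle=\langle\mathcal A(w)\circ\mathcal A(y),M\rangle=\langle w,\mathcal A^*(\mathcal A(y)\circ M)\rangle.
$$

Thus $y\circ\mathcal A^*M=\mathcal A^*(\mathcal A(y)\circ M)$, which gives (4). □

**Example 1** The arrow matrix

$$
\operatorname{Arw}(y)=\begin{pmatrix}y_0&\bar y^T\\ \bar y&y_0I_d\end{pmatrix}
$$

is not a faithful model of $K_{d+1}$ for any $d\ge2$. Indeed, $z=(0,1,0,\dots,0)$ has eigenvalues $\pm1$, while $\operatorname{Arw}(z)$ is singular. The problem in (ii) is to minimize $s$ subject to $(st,t,0,\dots,0)\in K_{d+1}$. Near the origin its feasible set is the line $t=0$, along which the objective has slope one.

The model also destroys the constraint qualification associated with CAKKT. With this $g$ and any objective, CAKKT for (NSCP) at the origin forces $\partial_sf(0)=0$. This implies KKT, since $Dg(0)^*\mathcal K=\{0\}\times\mathbb R$. For the arrow model and $f=s$, the origin satisfies CAKKT but not KKT.

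**Corollary 1** (a) *For $d\ge2$, the least order of a faithful direct model of $K_{d+1}$ lies between $2^{\lfloor d/2\rfloor}$ and $2^{\lfloor d/2\rfloor+1}$.*

(b) *A symmetric cone has a faithful direct model if and only if none of its irreducible factors is the exceptional cone of dimension 27.*

*Proof* By Theorem 3, a normalized faithful direct model is an injective unital Jordan homomorphism $\mathcal E\to\mathbb S^m$. Conversely, such a map preserves the set of eigenvalues, so it is a model, and it is faithful.

(a) The images of the vectors $(0,e_i)$ are $d$ anticommuting involutions. With $k=\lfloor d/2\rfloor$, the first $2k$ of them make $\mathbb C^m$ a module over the complex Clifford algebra on $2k$ generators. This is the full matrix algebra of order $2^k$ [20, Chapter I], so $2^k$ divides $m$. Conversely, there are $2k+1$ anticommuting Hermitian involutions of order $2^k$. Their real forms give a unital homomorphism of order $2^{k+1}$, which is injective because the algebra of $K_{d+1}$ is simple.

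(b) By the classification in [17, Chapter V], the non-exceptional simple algebras are those in (a) and the real, complex and quaternionic Hermitian matrices. All of them embed in some $\mathbb S^m$, and so do their direct sums. The exceptional algebra does not, by Albert's theorem [21]. □

### 3.2 Models with auxiliary variables

A direct model $\mathcal A$ gives a second description of the cone, namely $\mathcal K=\mathcal A^*(\mathbb S^m_+)$. We call it the *adjoint model*. For the arrow matrix, it is the form that appears in the semidefinite dual of a linear second-order cone program [7, 11]. In the notation of Definition 1, it is

$$
(y,u)\mapsto\mathcal A(\mathcal A^*\mathcal A)^{-1}y+u,\qquad u\in\ker\mathcal A^*.
$$

Conditions (M1) and (M3) follow from Lemma 1(b), and (M2) holds because the map is onto. The multiplier cone is $\mathcal A(\mathcal K)$, and inequality (4) becomes

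$$
\|(\mathcal A^*X)\circ\mu\|\le C\,\|X\mathcal A(\mu)\|\qquad\text{for all }X\in\mathbb S^m,\ \mu\in\mathcal K.\tag{7}
$$

Here $\mathcal A$ is evaluated only on $\mathcal K$, whereas the obstruction in Theorem 3 came from points $z$ outside $\pm\mathcal K$. This is why the next condition is much less restrictive.

**Theorem 4** *For a direct model $\mathcal A$, the following are equivalent:*

(i) *the adjoint model is faithful;*

(ii) *$\mathcal A$ is interior-faithful;*

(iii) *the rank of $\mathcal A(c)$ is locally constant on the set of idempotents of $\mathcal E$.*

*Proof* By Theorem 2, (i) is equivalent to (7). After transposing and renaming the variables, (ii) is equivalent to (7) restricted to $X\succeq0$. Hence (i) implies (ii).

(ii) ⇒ (iii). By curve selection, it suffices to show that the rank is constant along every analytic curve $c(t)$, $0\le t<1$, of idempotents. Differentiating $c=c^2$ gives $c'=2c\circ c'$. For the analytic eigenpairs $(\lambda_i,v_i)$ of $\mathcal A(c(t))$ we obtain

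$$
|\lambda_i'|=|v_i^T\mathcal A(c')v_i|=2\,|\langle c',\,c\circ\mathcal A^*(v_iv_i^T)\rangle|\le C\|c'\|\,|\lambda_i|.
$$

By Gronwall's inequality, each $\lambda_i$ vanishes everywhere or nowhere.

(iii) ⇒ (i). For an idempotent $p$, let $\Pi_p$ be the orthogonal projection onto the range of $\mathcal A(p)$. The idempotents form a compact set, so (iii) gives $\gamma>0$ such that

$$
\mathcal A(p)\succeq\gamma\,\Pi_p\qquad\text{for all idempotents }p.\tag{8}
$$

Let $w\in\mathcal E$ and $H=\mathcal A(w\circ p)$. The point $P(e+tw)p=p+2t\,w\circ p+O(t^2)$ lies in $\mathcal K$ for both signs of $t$. Hence $v^THv=0$ for all $v\in\ker\mathcal A(p)$, that is, $(I-\Pi_p)H(I-\Pi_p)=0$. It follows that $H=\Pi_pB+B^T\Pi_p$ with $B=H(I-\Pi_p/2)$, and so $|\langle X,H\rangle|\le C\|w\|\,\|X\Pi_p\|$. As $w$ is arbitrary,

$$
\|(\mathcal A^*X)\circ p\|\le C\|X\Pi_p\|\qquad\text{for all }X\in\mathbb S^m.\tag{9}
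$$

By continuity, it suffices to prove (7) for $\mu=\sum\mu_ic_i$ with $\mu_1\ge\dots\ge\mu_r>0$. Put $\mu_{r+1}=0$, $\delta_i=\mu_i-\mu_{i+1}$, $p_i=c_1+\dots+c_i$ and $\Pi_i=\Pi_{p_i}$, so that $\mu=\sum\delta_ip_i$. Since $\mathcal A(p_i)\preceq\mathcal A(p_{i+1})$, the ranges of the $\Pi_i$ are nested. These projections thus commute, and $\Pi_r=I$.

The matrix $D=\sum\delta_i\Pi_i$ is therefore positive definite, and $T_i=\delta_iD^{-1}\Pi_i$ satisfies $0\preceq T_i\preceq I$. By (9),

$$
\|(\mathcal A^*X)\circ\mu\|\le C\sum_i\|XDT_i\|\le C\|XD\|.\tag{10}
$$

The matrix $W=D^{-1}\mathcal A(\mu)=\sum T_i\mathcal A(p_i)$ is bounded independently of $\mu$. By (8), $\mathcal A(\mu)\succeq\gamma D$, so $\det W\ge\gamma^m$. Cramer's rule shows that $W^{-1}$ is also uniformly bounded. Since $XD=X\mathcal A(\mu)W^{-1}$, inequality (10) yields (7). □

**Corollary 2** *For every symmetric cone, $y\mapsto L(y)$ is an interior-faithful direct model, and its adjoint is a faithful model of order $\dim\mathcal E$. In particular, the arrow matrix is interior-faithful.*

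*Proof* Write $L(y)$ in an orthonormal basis of $\mathcal E$. By the Peirce decomposition, $L(y)\succeq0$ exactly when $y\in\mathcal K$, and $L(e)=I$. For an idempotent $c$, the eigenvalues of $L(c)$ lie in $\{0,\frac12,1\}$, so its rank is locally constant. For $K_{d+1}$ we have $L=\operatorname{Arw}$. □

Since $L^*(vv^T)=v\circ v$, this faithful model expresses $y$ as a sum of Jordan squares through a Gram matrix.

The rank condition can fail for simple models. For $d\ge2$, appending the redundant inequality $y_0-y_1\ge0$ to the arrow matrix makes the rank drop at one point of the sphere of idempotents $\frac12(1,\omega)$, $\|\omega\|=1$.

For second-order cones, there are faithful models more economical than the Gram model. Fix positive integers $N,a,b$ with $Nab\ge d$. Distribute the entries of $\bar y\in\mathbb R^d$ among matrices $Y_1,\dots,Y_N\in\mathbb R^{a\times b}$, and fill the unused positions with zeros. Writing a norm as a Frobenius norm in this way is a known device for obtaining small lifts. The point below is the choice of the lower diagonal blocks.

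**Theorem 5** *With auxiliary variables $U_1,\dots,U_N\in\mathbb S^a$, the block diagonal matrix $X$ with blocks*

$$
X_i=\begin{pmatrix}U_i&Y_i\\Y_i^T&\beta I_b\end{pmatrix},\qquad\beta=2y_0-\sum_{j=1}^N\operatorname{Tr}U_j,
$$

*is a faithful model of $K_{d+1}$.*

*Proof* If $X\succeq0$, then $0\le\beta\le2y_0$ and $\beta U_i\succeq Y_iY_i^T$. Taking traces gives $\|\bar y\|^2\le\beta(2y_0-\beta)\le y_0^2$. Conversely, for nonzero $y\in K_{d+1}$, the choice $U_i=Y_iY_i^T/y_0$ gives $\beta\ge y_0$ and $X\succeq0$. This proves (M1). For (M2), take $\bar y=0$, $U_i=I$ and $y_0$ large. If $y=0$ and $X\succeq0$, the $U_i$ are positive semidefinite with nonpositive total trace, which gives (M3).

Let $M\in\mathcal M$ have diagonal blocks $M_i=\begin{pmatrix}Q_i&B_i\\B_i^T&V_i\end{pmatrix}$, and put $\tau=\sum\operatorname{Tr}V_i$. Let $\bar b\in\mathbb R^d$ collect the entries of the $B_i$ in the positions occupied by $\bar y$. Then

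$$
\langle X,M\rangle=\sum_i\langle U_i,Q_i-\tau I\rangle+2\tau y_0+2\bar y^T\bar b.
$$

Thus $Q_i=\tau I$ and $\mathcal A^*M=2(\tau,\bar b)$. Moreover, $\tau V_i\succeq B_i^TB_i$, so $\|\bar b\|\le\tau$.

Put $\varepsilon=\|XM\|$. The diagonal blocks of $XM$ are

$$
X_iM_i=\begin{pmatrix}\tau U_i+Y_iB_i^T&*\\ \tau Y_i^T+\beta B_i^T&Y_i^TB_i+\beta V_i\end{pmatrix}.
$$

Sum the traces of the upper left blocks and those of the lower right blocks, and read off the lower left blocks. The three resulting quantities

$$
\tau(2y_0-\beta)+\bar y^T\bar b,\qquad\tau\beta+\bar y^T\bar b,\qquad\tau\bar y+\beta\bar b
$$

have norm at most $C\varepsilon$. The sum and difference of the first two give $|\tau y_0+\bar y^T\bar b|\le C\varepsilon$ and $\tau|y_0-\beta|\le C\varepsilon$. Since $\|\bar b\|\le\tau$, the third then gives $\|\tau\bar y+y_0\bar b\|\le C\varepsilon$. Finally,

$$
y\circ\mathcal A^*M=2(\tau y_0+\bar y^T\bar b,\ \tau\bar y+y_0\bar b),
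$$

so (4) holds. □

Three choices of $(N,a,b)$ are worth recording.

- The choice $(1,1,d)$, with $U_1=y_0+u$, gives
$$
\begin{pmatrix}y_0+u&\bar y^T\\ \bar y&(y_0-u)I_d\end{pmatrix}\succeq0.
$$
This change of auxiliary variable does not affect (4). A single extra variable thus lowers the order needed for faithfulness from exponential to at most $d+1$.

- The choice $(1,\lceil\sqrt d\,\rceil,\lceil\sqrt d\,\rceil)$ has order $2\lceil\sqrt d\,\rceil$. This is optimal up to a constant factor, since every model is an injective map and so $m(m+1)/2\ge d+1$.

- The choice $(d,1,1)$ uses only $2\times2$ blocks. It resembles the separable formulation of [22], which has blocks $\begin{pmatrix}u_j&y_j\\y_j&y_0\end{pmatrix}\succeq0$ and $y_0-\sum u_j\ge0$. That formulation is not faithful for $d\ge2$. To see this, take $y_2=1$ and all other variables zero, and let the only nonzero entry of $M$ be a $1$ in the position of $y_0$ in the first block. Then $M\in\mathcal M$, $XM=0$ and $y\circ\mathcal A^*M=y\ne0$.

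## 4 Global convergence of two algorithms applied to a model

We now apply the two algorithms of [3] to (NSDP) and ask what their limit points satisfy for (NSCP). Write $z=(x,u)$, $G(z)=X(g(x),u)$ and $\mathcal L(z,M)=f(x)-\langle G(z),M\rangle$.

For a faithful model, the results of [3] transfer directly. Through the Gram model, they thus give CAKKT guarantees over every symmetric cone, including the exceptional one. We show that interior-faithfulness is already enough. This covers the arrow matrix, for which Example 1 rules out a direct transfer.

### 4.1 The Augmented Lagrangian method

Algorithm 3.1 of [3] generates points $z^k$, penalty parameters $\rho_k>0$ and bounded matrices $\bar M^k\succeq0$ such that

$$
M^k:=[\bar M^k-\rho_kG(z^k)]_+\quad\text{satisfies}\quad\nabla_z\mathcal L(z^k,M^k)\to0,
$$

where $[\cdot]_+$ is the projection onto $\mathbb S^m_+$. Let $\Phi(z)=\|[-G(z)]_+\|^2$. The generalized Łojasiewicz inequality at a feasible point $z^*$ states that

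$$
\Phi(z)\le\phi(z)\|\nabla\Phi(z)\|\ \text{ near }z^*,\qquad\text{with }\phi(z)\to0\text{ as }z\to z^*.\tag{11}
$$

If $z^*$ is a feasible limit point at which (11) holds, the proof of [3, Theorem 5] shows that $G(z^k)M^k\to0$ along a subsequence converging to $z^*$.

**Theorem 6** *Let the model be interior-faithful, and let $(x^*,u^*)$ be a feasible limit point of the Augmented Lagrangian method at which (11) holds. Then $x^*$ is a CAKKT point of (NSCP).*

*Proof* Work along the subsequence above, and put $N^k=[-G(z^k)]_+$ and $\tau_k=\|N^k\|\to0$. The projection is nonexpansive, so $\|M^k-\rho_kN^k\|\le\|\bar M^k\|\le C$. Since $DG(z^k)^*M^k$ is bounded, so is $\rho_k\nabla\Phi(z^k)=-2\rho_kDG(z^k)^*N^k$. By (11), $\rho_k\tau_k^2\to0$, and hence $\tau_k\|M^k\|\to0$.

By Lemma 1(d), there is $\tilde M^k\in\mathcal M$ with $\tilde M^k-M^k\to0$. By (M2),

$$
X(g(x^k)+\tau_k\hat y,\ u^k+\tau_k\hat u)\succeq0.
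$$

Applying (4) at this point gives

$$
\|g(x^k)\circ\mathcal A^*\tilde M^k\|\le C\|G(z^k)\tilde M^k\|+C\tau_k\|\tilde M^k\|\to0.
$$

Thus $(x^k,\mathcal A^*\tilde M^k)$ is a certificate for $x^*$. □

### 4.2 The primal-dual interior point method

Given $\theta>0$ and positive numbers $\sigma_k\to0$, Algorithm 3.2 of [3], which comes from [23], accepts any pair $(z^k,M^k)$ with $G(z^k)\succ0$, $M^k\succ0$ and

$$
\big\|\big(\nabla_z\mathcal L(z^k,M^k),\ G(z^k)M^k-\sigma_kI\big)\big\|\le\theta\sigma_k.\tag{12}
$$

We call any such sequence a *run*. As in [3], the inner solver is not specified.

**Theorem 7** *If the model is interior-faithful, then for every limit point $(x^*,u^*)$ of $\{z^k\}$ in any run, $x^*$ is a CAKKT point of (NSCP). If it is not, there is a polynomial problem (NSCP) in two variables such that, for every $\theta>\sqrt m$ and every $\{\sigma_k\}$, the points $z^k$ of some run converge to a spurious point.*

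*Proof* Limit points of a run are feasible, and (12) provides certificates with $G(z^k)\succ0$. This proves the first statement.

For the second, take the problem and the curve of pairs $(z_t,M_t)$ constructed in the interior case of Theorem 2. Replace $M_t$ by $M_t+tI\succ0$. We still have

$$
\eta(t):=\|(\nabla_z\mathcal L(z_t,M_t),\,G(z_t)M_t)\|\to0.
$$

Choose small $t_k\downarrow0$ with $\eta(t_k)\le(\theta-\sqrt m)\sigma_k$. Since $\|I\|=\sqrt m$, (12) holds. □

For a standard model, this failure occurs for every $\theta>0$.

**Example 2** The tower of variables [6] writes $K_4$ as $\|(y_1,y_2)\|\le u$ and $\|(u,y_3)\|\le y_0$, that is,

$$
X(y,u)=\begin{pmatrix}u+y_2&y_1\\y_1&u-y_2\end{pmatrix}\oplus\begin{pmatrix}y_0+y_3&u\\u&y_0-y_3\end{pmatrix}\succeq0.
$$

Let

$$
f(s,t)=\tfrac12(s+1)^2+6t,\qquad g(s,t)=\Big(\tfrac{1+s^2+t^3}2,\ s,\ 0,\ \tfrac{1-s^2-t^3}2\Big).
$$

The feasible set of (NSCP) is the half-plane $t\ge0$. Near it, $\partial_sg=a\circ g$ with $a=(0,1,0,-s)/g_0$, so CAKKT forces $\partial_sf=0$, that is, $s=-1$. If $t>0$, then $g$ is in the interior of $K_4$, and CAKKT would force $\nabla f=0$. Hence the only CAKKT point of (NSCP) is the global minimizer $(-1,0)$.

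In the model, $\det G=(u^2-s^2)(s^2+t^3-u^2)$. For $0<\sigma<1$, take

$$
(s,t,u)=\big(0,\ \sigma,\ \sqrt{\sigma^3/2}\,\big),\qquad M=\sigma G^{-1}+\tfrac12\,\partial_sG.
$$

At this point $G\succ0$ and $\nabla\log\det G=(0,6/\sigma,0)$. The matrix $\partial_sG=\begin{pmatrix}0&1\\1&0\end{pmatrix}\oplus0$ is orthogonal to $\partial_tG$ and $\partial_uG$, and $M\succ0$ because $\sigma/u>1/2$. Therefore

$$
\nabla_z\mathcal L=0,\qquad\|GM-\sigma I\|=\tfrac12\sigma^{3/2}.
$$

For any $\theta>0$, these pairs satisfy (12) once $\sigma$ is small. Yet $(s,t)\to(0,0)$, where $(-1,0)$ is a feasible descent direction.

## 5 Final remarks

In [3], the Jordan product was shown to give a stronger complementarity measure than eigenvalues or the trace. We have seen that the resulting optimality condition also detects the algebra from which it comes. Among the models of Definition 1, none gives a stronger condition than the original one, and a direct model gives the same condition exactly when it is a Jordan homomorphism up to congruence. Thus, as far as CAKKT points are concerned, the second-order cone theory of [2] is not the arrow matrix case of the semidefinite theory. It becomes a special case once one auxiliary variable is added.

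Two questions remain open. The first is the least order of a faithful model of the exceptional cone, which is at most 27 by Corollary 2. The second is whether interior-faithfulness is necessary for the conclusion of Theorem 6, as it is for the interior point method when $\theta>\sqrt m$.
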